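\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\sm}{\mathcal{S}}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\dist}{\mathrm{Dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bi}{\boldsymbol{1}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bP}{\boldsymbol{P}}
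\newcommand{\bZ}{\boldsymbol{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Number of Fixed Points in Modern Continuous Hopfield Networks\\[0.4em]
\large A sharp dimension-free bound for uniformly hyperbolic or separated fixed points,
and the growth rate for Gaussian patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Besides the attractive fixed points that serve as memories, a modern continuous Hopfield
network has unstable fixed points, which Beise has recently linked to faces of the pattern
polytope. We determine how many fixed points there can be, and how many there typically
are. For patterns of length at most one and scaling factor $\beta$, we show that at most
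$\beta^{(1/2+o(1))\beta}$ fixed points have a Jacobian whose spectrum keeps a fixed
distance from $1$. The same bound holds for any set of fixed points at mutual distance at
least $\beta^{-1/2}$. It depends neither on the dimension $d$ nor on the number $n$ of
patterns, and no such bound exists if all fixed points are counted. The constant $1/2$ is
optimal and is attained by unstable fixed points. For independent Gaussian patterns with
covariance $\bI/d$, $\log d\ll\log n\ll d$ and $\beta=bd$, we count all fixed points. With
high probability their number is $(1-b)^{-d}e^{o(d)}$ for fixed $b<1$, whatever $n$ is in
this range, and it is superexponential in $d$ for fixed $b\ge1$.
\end{abstract}

\section{Introduction}

Hopfield networks \cite{hopfield} store data as attractors of a dynamical system. In the
modern continuous version of Ramsauer et al.\ \cite{ramsauer}, the patterns
$\bw_1,\ldots,\bw_n\in\R^d$ form the columns of a matrix $\bW$, and a query is processed by
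iterating the \textbf{continuous Hopfield function}
\begin{equation}\label{eq:f}
 f(\bx)=\bW\,\sm_\beta(\bW^T\bx)=\sum_{j=1}^n p_j(\bx)\,\bw_j,\qquad
 p_j(\bx):=\frac{\exp(\beta\,\bw_j^T\bx)}{\sum_{i=1}^n\exp(\beta\,\bw_i^T\bx)} .
\end{equation}
Here $\sm_\beta$ is the softmax function with scaling factor, or inverse temperature,
$\beta>0$. The map $f$ is an attention head \cite{vaswani} whose keys and values coincide,
and $\bp(\bx)=(p_j(\bx))_j$ is its vector of attention weights.

For $\bW=\bI$ all fixed points are known. Ti\v{n}o \cite{tino} showed that there are
$2^n-1$ of them once $\beta>n$, and that only $n$ are attractive. Beise \cite{beise} carried
the existence part of this picture over to unit-length patterns. If a face of the pattern
polytope and its facets satisfy a separation condition, then for large $\beta$ there is a
fixed point near that face, and it is unstable unless the face is a vertex. He remarks that,
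under this condition, unstable fixed points in high dimension typically far outnumber the
patterns, and he examines the condition and the required size of $\beta$ numerically on random
polytopes. Two questions follow. How many fixed points can a network have at a given
$\beta$? How many does a typical network have?

The fixed points of $f$ are the critical points of a mixture of Gaussian densities with
covariance $\bI/\beta$, and earlier work on the first question uses this language.
Edelsbrunner, Fasy and Rote \cite{efr} found exponentially many critical points for the
regular simplex. Am\'endola, Engstr\"om and Haase \cite{aeh} bounded the number of
nondegenerate critical points by $2^{d+\binom n2}(5+3d)^n$. See \cite{nguyen} for later
bounds in terms of $n$ and $d$, and \cite{okuno} and its references for finiteness. For
$d=1$ there are $O(\beta)$ modes regardless of $n$ \cite{dytso}, and in fixed dimension there
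can be $\Omega(\beta^d)$ modes \cite{kk}. We know of no earlier bound in terms of $\beta$
alone that holds in all dimensions.

For random patterns, Lucibello and M\'ezard \cite{lm} computed retrieval thresholds by methods
of statistical mechanics. Schimmenti and Ciarchi \cite{sc} estimated that the state which
averages all patterns loses stability at $\beta\approx n/(1+\sqrt{n/d})^2$, which is close to
$d$ when $n\gg d$. These works do not count the unstable fixed points. Counts of this kind
are available for spherical spin glasses \cite{abc}, generalized linear models \cite{mbb} and
one-dimensional kernel density estimates \cite{grs}.

We answer both questions at leading exponential order, and the number of patterns appears in
neither answer. The largest possible number of uniformly hyperbolic fixed points, or of fixed
points that are separated at the natural scale, is $\beta^{(1/2+o(1))\beta}$. For Gaussian
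patterns with $\log d\ll\log n\ll d$ and a fixed ratio $\beta/d<1$, the total number of fixed
points is $(1-\beta/d)^{-d}e^{o(d)}$. The two results meet at $\beta=d$. There the second
formula diverges, and Gaussian patterns provide the extremal examples for the first.

\section{Main Results}\label{sec:main}

Boldface letters stand for vectors and matrices, $\|\cdot\|$ is the Euclidean or operator
norm, $\bi:=(1,\ldots,1)^T$, and $\be_j$ is the $j$-th standard unit vector. We write
$a_+:=\max\{a,0\}$, and $\log$ is the natural logarithm. The set of fixed points of $f$ is
$\fix(f)$. The Jacobian
\begin{equation}\label{eq:J}
 \bJ(\bx)=\beta\sum_{j=1}^n p_j(\bx)\,(\bw_j-f(\bx))(\bw_j-f(\bx))^T
\end{equation}
is symmetric and positive semidefinite, and $\tr\bJ(\bx)\le\beta$ if all $\|\bw_j\|\le1$. The
\textbf{index} of a fixed point is the number of eigenvalues of $\bJ$ greater than $1$. A
fixed point of positive index is \textbf{unstable}.

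The logarithm of $p_j(\bx)/p_j(\by)$ equals $\beta\,\bw_j^T(\bx-\by)$ up to a term that does
not depend on $j$. Hence
\begin{equation}\label{eq:KL}
 \sum_{j=1}^n\big(p_j(\bx)-p_j(\by)\big)\log\frac{p_j(\bx)}{p_j(\by)}
 =\beta\,\|\bx-\by\|^2\qquad\text{for }\bx,\by\in\fix(f).
\end{equation}
The left-hand side is the symmetrized Kullback--Leibler divergence, so $\beta^{-1/2}$ is the
distance at which two fixed points begin to attend to different patterns.

\begin{definition}
Let $0<\gamma\le1$. A fixed point $\bx$ is \textbf{$\gamma$-hyperbolic} if $\bJ(\bx)$ has no
eigenvalue in $(1-\gamma,1+\gamma)$. A set of fixed points is \textbf{$\gamma$-separated} if
its elements have mutual distance at least $\gamma/\sqrt\beta$.
\end{definition}

By \eqref{eq:KL} and Pinsker's inequality, fixed points whose attention vectors have mutual
$\ell_1$-distance at least $\gamma$ are $\gamma$-separated.

A bound in terms of $\beta$ alone needs some restriction of this kind. Let the patterns be
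the vertices of a regular $n$-gon on the unit circle, and let $\beta>2$. By symmetry
$f(t\bw_j)=\phi(t)\bw_j$, where $\phi(0)=0$, $\phi'(0)=\beta/2>1$ and $\phi(1)<1$. Each of
the $n$ rays therefore contains a nonzero fixed point, however large $n$ is.

We state the first result in asymptotic form. Explicit bounds follow in
Theorem~\ref{thm:explicit}.

\begin{theorem}[Arbitrary patterns]\label{thm:worst}
Fix $0<\gamma\le1/2$. The maximal number of $\gamma$-hyperbolic fixed points of $f$, taken over
all $d$, all $n$ and all pairwise distinct unit-length patterns, is
\[
 \exp\Big(\tfrac12\,\beta\log\beta+O(\beta\log\log\beta)\Big)\qquad(\beta\to\infty).
\]
The same holds for the maximal size of a $\gamma$-separated set of fixed points. Both statements
remain true if only unstable fixed points are counted.
\end{theorem}

For the typical case we fix $b>0$, let $d\to\infty$, and assume
\begin{equation}\label{eq:model}
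 \bw_1,\ldots,\bw_n\sim\mathcal N(0,\bI/d)\ \text{independent},\qquad \beta=bd,\qquad
 \frac{\log n}{\log d}\to\infty,\qquad\frac{\log n}{d}\to0 .
\end{equation}
``With high probability'' means with probability tending to one. In this model all patterns
have length $1+o(1)$ with high probability. The second result needs neither hyperbolicity nor
separation.

\begin{theorem}[Gaussian patterns]\label{thm:random}
Under \eqref{eq:model} we have, in probability,
\[
 \frac1d\log|\fix(f)|\ \longrightarrow\
 \begin{cases}-\log(1-b)&\text{if }b<1,\\ +\infty&\text{if }b\ge1.\end{cases}
\]
The same holds for the number of unstable fixed points.
\end{theorem}

The upper bound in Theorem~\ref{thm:worst} rests on a monotonicity formula.

\begin{lemma}\label{lem:mono}
Let $\|\bw_j\|\le1$ for all $j$, and put
\[
 \Theta(s):=\Big(\frac{s}{2\pi}\Big)^{d/2}\int_{\R^d}
 \exp\Big(-\frac s2\,\|\bx-f(\bx)\|^2\Big)\,d\bx\qquad(s>0).
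\]
Then $s^{-\beta/2}\,\Theta(s)$ is nonincreasing in $s$, and $\Theta(\beta)\le e^{9\beta/2}$.
\end{lemma}

An $m$-dimensional manifold of fixed points would make $\Theta(s)$ grow at least like $s^{m/2}$.
The lemma thus says that $\fix(f)$ is at most $\beta$-dimensional at every scale, whatever the
ambient dimension. A $\beta$-dimensional unit ball holds about $(\sqrt\beta)^\beta$ points at
mutual distance $\beta^{-1/2}$, which explains the growth rate in Theorem~\ref{thm:worst}.

Both lower bounds come from one construction. For Gaussian patterns and suitable $k$, the $k$
patterns that best match a random query carry a fixed point of index $k-1$. This fixed point
determines the direction of the query up to a known angle, so many different fixed points are
needed to account for all queries.

\section{Mathematical Formulation and Proofs}\label{sec:proofs}

The standard results that we use are stated in Appendix~\ref{sec:app}.

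\begin{theorem}\label{thm:explicit}
There are absolute constants $C,c,\beta_0>0$ with the following properties. Let $\beta\ge1$,
$0<\gamma\le1$ and
\[
 B(\beta,\gamma):=\Big(\frac{C\beta}{\gamma^2}\,\log\frac{2\beta}{\gamma}\Big)^{\beta/2}.
\]
\begin{enumerate}
\item If all $\|\bw_j\|\le1$, then every $\gamma$-separated set of fixed points has at most
$B(\beta,\gamma)$ elements.
\item If all $\|\bw_j\|\le1$, then $f$ has at most $B(\beta,\gamma)$ fixed points that are
$\gamma$-hyperbolic.
\item For every $\beta\ge\beta_0$ there are pairwise distinct unit-length patterns for which $f$
has a $1$-separated set of at least $(c\beta/\log^4\beta)^{\beta/2}$ fixed points, all of them
unstable and $\frac12$-hyperbolic.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:worst} follows by taking logarithms. The construction behind the lower bounds
is the following.

\begin{proposition}\label{prop:lower}
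Assume \eqref{eq:model}. Let $k=k(d)\ge2$ be an integer with $k\log d=o(d)$, and put
\[
 \theta:=1+\frac{2k\log n}{d}.
\]
If $b<1$, assume that $\limsup\theta<(1-b)^{-2}$. Then with high probability $f$ has a
$1$-separated set of at least $\theta^{d/2}e^{-o(d)}$ fixed points, all of them
$\frac12$-hyperbolic and of index $k-1$.
\end{proposition}

\subsection{Upper bounds for arbitrary patterns}

In this subsection $\|\bw_j\|\le1$, so that $f$ takes values in the unit ball. We write
$F(\bx):=\bx-f(\bx)$, and $\bg$ is a standard Gaussian vector in $\R^d$.

\begin{proof}(Lemma~\ref{lem:mono})
Let $\E_s$ be the expectation under the probability density proportional to
$\exp(-s\|F\|^2/2)$. Since $f$ and $\bJ$ are bounded, we may differentiate under the integral
and integrate by parts. The former gives
\[
 2s\,(\log\Theta)'(s)=d-s\,\E_s\|F\|^2 .
\]
The divergence of the vector field $F\exp(-s\|F\|^2/2)$ has integral zero, that is,
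\[
 \E_s\big[\,d-\tr\bJ-s\,F^T(\bI-\bJ)F\,\big]=0 .
\]
Since $\bJ$ is positive semidefinite, the two identities yield
\[
 2s\,(\log\Theta)'(s)=\E_s\tr\bJ-s\,\E_sF^T\bJ F\le\beta .
\]
This is the first assertion.

For the second, let $K(\bx):=\log\big(\frac1n\sum_j\exp(\beta\bw_j^T\bx)\big)$ and
$\bar\bw:=\frac1n\sum_j\bw_j$. The function $K$ is convex with gradient $\beta f$, and
$K(\bx)\ge\beta\bar\bw^T\bx$ by Jensen's inequality. Hence
\[
 \exp\big(\beta\,\bx^Tf(\bx)\big)\le\exp\big(K(2\bx)-K(\bx)\big)
 \le\frac1n\sum_{j=1}^n\exp\big(\beta\,(2\bw_j-\bar\bw)^T\bx\big).
\]
We expand the square in $\Theta(\beta)$ and drop the factor $\exp(-\beta\|f\|^2/2)$. This bounds
$\Theta(\beta)$ by the expectation of the left-hand side at $\bx=\bg/\sqrt\beta$. Therefore
$\Theta(\beta)\le\max_j\exp(\beta\|2\bw_j-\bar\bw\|^2/2)\le e^{9\beta/2}$.
\end{proof}

The next lemma turns this into a counting principle. Its proof uses Minty's parametrization of
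a monotone map \cite{minty}. The integral that appears in it is the Wills functional
\cite{wills,hadwiger} of $\fix(f)$, up to scaling; see \cite{mourtada} for the relation of this
functional to covering numbers.

\begin{lemma}\label{lem:count}
Let $Y\subset\fix(f)$ be finite and $s\ge4\beta$. Suppose that for each $\by\in Y$,
\begin{equation}\label{eq:decode}
 \Pb\Big(\bg^T(\bx-\by)<\tfrac12\sqrt s\,\|\bx-\by\|^2\ \text{ for all }
 \bx\in Y\setminus\{\by\}\Big)\ge\frac12 .
\end{equation}
Then $|Y|\le2\,\big(e^{11}s/(4\beta)\big)^{\beta/2}$.
\end{lemma}

\begin{proof}(Lemma~\ref{lem:count})
The event in \eqref{eq:decode} says that $\by+\bg/\sqrt s$ is strictly closer to $\by$ than to
any other point of $Y$. The corresponding Voronoi cells are disjoint, so summing over $\by$
gives
\[
 \frac{|Y|}2\le\Big(\frac s{2\pi}\Big)^{d/2}\int_{\R^d}
 \exp\Big(-\frac s2\,\dist(\bz,\fix(f))^2\Big)\,d\bz .
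\]
We substitute $\bz=(\bx+f(\bx))/2$. This map is the gradient of a smooth strongly convex
function, and hence a diffeomorphism of $\R^d$. Its Jacobian determinant is
$2^{-d}\det(\bI+\bJ)\le2^{-d}e^\beta$. For $\by\in\fix(f)$, monotonicity of $f$ gives
$(\bx-\by)^T(f(\bx)-\by)\ge0$, and thus
\[
 4\|\bz-\by\|^2=\|(\bx-\by)+(f(\bx)-\by)\|^2\ge\|(\bx-\by)-(f(\bx)-\by)\|^2=\|F(\bx)\|^2 .
\]
It follows that $|Y|/2\le e^\beta\,\Theta(s/4)$. By Lemma~\ref{lem:mono},
$\Theta(s/4)\le e^{9\beta/2}(s/(4\beta))^{\beta/2}$.
\end{proof}

\begin{proof}(Theorem~\ref{thm:explicit} (1))
Let $Y$ be $\gamma$-separated. It is bounded, hence finite, and we may assume $N:=|Y|\ge1$. Take
$s:=8\beta\gamma^{-2}\log(2N)\ge4\beta$. Each inequality in \eqref{eq:decode} fails with
probability at most $\exp(-s\|\bx-\by\|^2/8)\le1/(2N)$. So Lemma~\ref{lem:count} applies and
gives
\[
 N\le2\big(2e^{11}\gamma^{-2}\log(2N)\big)^{\beta/2}.
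\]
With $X:=(2N)^{2/\beta}$ and $A:=16e^{11}\beta/\gamma^2$, this implies $X\le A\log X$. As
$\log X\le\sqrt X$, we obtain $X\le A^2$ and then $X\le2A\log A$, which is the claim.
\end{proof}

Hyperbolic fixed points can be as close as $O(1/\beta)$, so part (2) does not follow from part
(1). We show instead that the nearby fixed points lie in directions which a Gaussian vector
rarely sees.

\begin{proof}(Theorem~\ref{thm:explicit} (2))
Let $\by$ be a $\gamma$-hyperbolic fixed point and $p_j:=p_j(\by)$. Let $\bx\ne\by$ be any
fixed point, and put
\[
 \bv:=\bx-\by,\qquad D:=\beta\|\bv\|^2,\qquad
 \ell_j:=\log\frac{p_j(\bx)}{p_j}=\beta\bw_j^T\bv-\log\sum_ip_ie^{\beta\bw_i^T\bv}.
\]
Then $|\ell_j|\le2\beta\|\bv\|\le4\beta$. The two fixed point equations and \eqref{eq:J} give
\[
 \sum_jp_j(\bw_j-\by)=0,\qquad\sum_jp_je^{\ell_j}(\bw_j-\by)=\bv,\qquad
 \sum_jp_j\ell_j(\bw_j-\by)=\bJ(\by)\bv .
\]
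Consequently
\begin{equation}\label{eq:rep}
 (\bI-\bJ(\by))\,\bv=D\sum_jq_j(\bw_j-\by),\qquad\text{where}\quad
 q_j:=\frac{p_j\,(e^{\ell_j}-1-\ell_j)}{D}.
\end{equation}

We first bound the mass and the entropy of $(q_j)$. By \eqref{eq:KL},
$\sum_jp_j\ell_j(e^{\ell_j}-1)=D$. For real $\ell$, both $e^\ell-1-\ell$ and
$\ell_+(e^\ell-1-\ell)$ lie between $0$ and $\ell(e^\ell-1)$. Hence
\[
 q_j\ge0,\qquad\sum_jq_j\le1,\qquad\sum_jq_j(\ell_j)_+\le1 .
\]
Taking norms in \eqref{eq:rep} gives $\gamma\|\bv\|\le2D$, which means $D\ge\gamma^2/(4\beta)$.
Moreover $e^{\ell_j}-1-\ell_j\le4\beta\exp((\ell_j)_+)$. Therefore
$q_j/p_j\le(4\beta/\gamma)^2\exp((\ell_j)_+)$, and
\begin{equation}\label{eq:ent}
 \sum_jq_j\log\frac{q_j}{p_j}\le L:=1+2\log\frac{4\beta}\gamma .
\end{equation}

Now let $\xi_j:=\frac\gamma2\,\bg^T(\bI-\bJ(\by))^{-1}(\bw_j-\by)$. These are centered Gaussian
variables of variance at most $1$, so $\E\exp(\xi_j^2/4)\le\sqrt2$. By Markov's inequality the
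event
\[
 \sum_jp_j\exp(\xi_j^2/4)\le3
\]
has probability at least $1/2$. It does not depend on $\bx$. Young's inequality
$at\le a\log a+e^t$, with $a=q_j/p_j$ and $t=\xi_j^2/4$, and \eqref{eq:ent} show that
$\sum_jq_j\xi_j^2\le4(L+3)$ on this event. Then \eqref{eq:rep} and the Cauchy--Schwarz
inequality give
\[
 \bg^T\bv=\frac{2D}\gamma\sum_jq_j\xi_j\le\frac{4\beta\sqrt{L+3}}\gamma\,\|\bv\|^2
\]
for all fixed points $\bx\neq\by$ simultaneously. Thus every finite set of $\gamma$-hyperbolic
fixed points satisfies \eqref{eq:decode} with $s:=100\beta^2(L+3)/\gamma^2$, and
Lemma~\ref{lem:count} gives the claim.
\end{proof}

\subsection{Lower bounds}

\begin{proof}(Proposition~\ref{prop:lower})
Put $\alpha:=(\log n)/d$, so that $\theta=1+2\alpha k$. By (A1) we may assume that all
$\|\bw_j\|\le2$. Fix a unit vector $\bu$, and write $\bw_j=t_j\bu+\bz_j$ with $\bz_j\perp\bu$.
Let $S$ consist of the indices of the $k$ largest $t_j$. Let $\bW_S$ and $\bZ$ have the columns
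$\bw_j$ and $\bz_j$, $j\in S$, and let $f_S$ be the continuous Hopfield function of $\bW_S$.

\emph{Step 1: the Gram matrix.} The expected number of $t_j$ above $\sqrt{2\alpha}$ tends to
zero. The number of $t_j$ above $(2\alpha-4(\log d)/d)^{1/2}$ is binomial with mean of order
$d^2/\sqrt{\log n}\gg d$. So with high probability $t_j>0$ for $j\in S$, and
\begin{equation}\label{eq:tt}
 |t_it_j-2\alpha|\le\frac{4\log d}d=o(1/k)\qquad(i,j\in S).
\end{equation}
We condition on $(t_j)$, which leaves the $\bz_j$ independent and Gaussian. By (A2),
$\|\bZ^T\bZ-\bI\|=o(1)$ with high probability. Hence
\begin{equation}\label{eq:gram}
 \bW_S^T\bW_S=2\alpha\,\bi\bi^T+\bI+\bE,\qquad\|\bE\|=o(1).
\end{equation}

\emph{Step 2: a fixed point of $f_S$.} Let $\varepsilon:=k/\beta=o(1)$, and let $\bP$ be the
orthogonal projection of $\R^S$ onto $\bi^\perp$. Let $h$ equal the logarithm on $[1/2,2]$ and be
extended continuously by constants. We apply $h$ coordinatewise. For large $d$ and
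$\|\bE\|\le1/4$, the map
\[
 \Psi_{\bE}(\bq):=\bi+\bP\big(\varepsilon\,h(\bq)-\bE\bq\big)
\]
is a contraction with ratio $1/2$. Its fixed point $\bq$ satisfies
$\|\bq-\bi\|\le2\|\bE\|\sqrt k$, and so $\|\bq\|\le2\sqrt k$.

We show that $\max_j|q_j-1|=o(1)$ by a leave-one-out argument, in the manner of \cite{afwz}. Let
$\bE^{j}$ be $\bE$ with row and column $j$ set to zero. Let $\bq^j$ be the fixed point of
$\Psi_{\bE^j}$ if $\|\bE^j\|\le1/4$, and $\bq^j:=0$ otherwise. Then $\bq^j$ is independent of
$\bz_j$. On the event \eqref{eq:gram}, the $j$-th coordinate of $\bE^j\bq^j$ vanishes, and
therefore
\[
 |q^j_j-1|\le2\varepsilon+\tfrac1k|\bi^T\bE^j\bq^j|\le2\varepsilon+2\|\bE\|=o(1).
\]
The contraction property and \eqref{eq:tt} give
\begin{align*}
 \tfrac12\|\bq-\bq^j\|\le\|(\bE-\bE^j)\bq^j\|
 &\le|q^j_j|\,\|\bE\|+\Big|\sum_{i\ne j}E_{ji}q^j_i\Big|\\
 &\le o(1)+\Big|\bz_j^T\sum_{i\ne j}q_i^j\bz_i\Big| .
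\end{align*}
Given the $\bz_i$ with $i\ne j$, the last inner product is a centered Gaussian variable of
variance at most $8k/d$. By a union bound it is $O(\sqrt{k\log d/d})=o(1)$ for all $j\in S$ with
high probability. Hence $\max_j|q_j-1|=o(1)$.

In particular $h(\bq)=\log\bq$, and $\bp:=\bq/k$ is a probability vector. The equation
$\bq=\Psi_{\bE}(\bq)$ implies that $\bq+\bE\bq-\varepsilon\log\bq$ is a multiple of $\bi$. By
\eqref{eq:gram}, so is $\beta\bW_S^T\bW_S\bp-\log\bp$. Thus $\bx_0:=\bW_S\bp$ is a fixed point of
$f_S$ with attention vector $\bp$. Its component orthogonal to $\bu$ is $\bZ\bp$, and
\begin{equation}\label{eq:x0}
 k\|\bx_0\|^2=\theta+o(1),\qquad k\|\bZ\bp\|^2=1+o(1).
\end{equation}
The Jacobian of $f_S$ at $\bx_0$ is $\bJ_0=\beta\bW_S\bA\bW_S^T$, where
$\bA:=\operatorname{diag}(\bp)-\bp\bp^T$. We have $\bA\bi=0$, and by interlacing the other $k-1$
eigenvalues of $\bA$ are at least $1/(2k)$. All eigenvalues of $\bW_S^T\bW_S$ are at least $1/2$.
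So $\bJ_0$ has rank $k-1$, and its nonzero eigenvalues are at least $\beta/(4k)\to\infty$. In
particular $\|(\bI-\bJ_0)^{-1}\|\le1$.

\emph{Step 3: the remaining patterns.} We now condition on $S$ and $\bW_S$ only. The other
patterns are then independent Gaussian vectors conditioned on $t_j<\min_{i\in S}t_i$, an event of
probability at least $1/2$. With $b':=\min\{b,1\}$, we obtain from \eqref{eq:x0}
\begin{align*}
 \E\sum_{j\notin S}\exp\big(b'd\,(\bw_j^T\bx_0-\|\bx_0\|^2)\big)
 &\le2n\exp\Big(-\frac d2\big(1-(1-b')^2\big)\|\bx_0\|^2\Big)\\
 &=2\exp\Big(-\frac d{2k}\big(1-\theta(1-b')^2+o(1)\big)\Big).
\end{align*}
By the assumptions on $k$ and $\theta$, this is smaller than any power of $1/d$. So the sum is at
most $d^{-10}$ with high probability. All its exponents are then negative, and the bound persists
when $b'd$ is replaced by $\beta$. Since $\max_{i\in S}\bw_i^T\bx_0\ge\|\bx_0\|^2$, the total
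attention weight outside $S$ is at most $2d^{-10}$ on the closed ball $U$ of radius $d^{-3}$
about $\bx_0$.

The Jacobian of $f_S$ is Lipschitz with constant $O(\beta^2)$. On $U$ we therefore have
$\|f-f_S\|=O(d^{-10})$ and $\|\bJ-\bJ_0\|=O(1/d)$. It follows that
$\bx\mapsto\bx-(\bI-\bJ_0)^{-1}(\bx-f(\bx))$ is a contraction of $U$ into itself. Its fixed point
is a fixed point of $f$, and it is $\frac12$-hyperbolic of index $k-1$.

\emph{Step 4: counting.} By rotation invariance, the success probability and the error terms in
Steps 1--3 do not depend on $\bu$. By Fubini's theorem and Markov's inequality, with high
probability the construction succeeds for at least half of all unit vectors $\bu$.

Let $X$ be a maximal $1$-separated set of $\frac12$-hyperbolic fixed points of index $k-1$. For
every successful $\bu$, some $\bx\in X$ lies within $2\beta^{-1/2}=o(k^{-1/2})$ of $\bx_0$. By
\eqref{eq:x0}, the sine of the angle between $\bu$ and $\bx$ is at most
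$\sigma=(1+o(1))\theta^{-1/2}$. For fixed $\bx$ and uniformly distributed $\bu$, this sine has
density proportional to $t^{d-2}(1-t^2)^{-1/2}$ on $(0,1)$. The second factor is increasing, so
the sine is at most $\sigma$ with probability at most $\sigma^{d-1}$. Hence
$|X|\,\sigma^{d-1}\ge1/2$. As $\theta\le d$, this gives $|X|\ge\theta^{d/2}e^{-o(d)}$.
\end{proof}

\begin{remark}
These fixed points are associated with faces, as are those in \cite{beise}. Steps 2 and 3 with
$\varepsilon=0$ produce a vector $\bx_0$ with $\bw_j^T\bx_0=\|\bx_0\|^2$ for $j\in S$ and
$\bw_j^T\bx_0<\|\bx_0\|^2$ for $j\notin S$. So with high probability the patterns in $S$ span a
face of the pattern polytope.
\end{remark}

\begin{proof}(Theorem~\ref{thm:explicit} (3))
Given a large $\beta$, let
\[
 d:=\Big\lfloor\frac\beta{1+6/\log\beta}\Big\rfloor,\qquad
 n:=\big\lceil\exp(d/\log^2d)\big\rceil,\qquad k:=\big\lfloor d/\log^2d\big\rfloor .
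\]
We apply Proposition~\ref{prop:lower} with $b=1$, that is, with scaling factor $d$. Here
$\theta\ge d/\log^4d$. By (A1) we may also assume $\|\bw_j\|^2\le1+5/\log d<\beta/d$.

Multiplying the patterns by $\sqrt{d/\beta}$ and replacing the scaling factor $d$ by $\beta$
conjugates $f$ by a dilation. This preserves Jacobians and $1$-separation, and the new patterns
satisfy $\|\bw_j\|<1$. Since $\beta-d=O(\beta/\log\beta)$, the number of fixed points obtained is
at least
\[
 (d/\log^4d)^{d/2}e^{-o(d)}\ge(c\beta/\log^4\beta)^{\beta/2}.
\]

It remains to normalize the patterns. Let $m:=\lceil2\beta\rceil$, and replace each $\bw_j$ by
the $2m$ unit vectors $(\bw_j,\pm(1-\|\bw_j\|^2)^{1/2}\be_i)\in\R^{d+m}$, $1\le i\le m$. These
are pairwise distinct. The new function maps $(\bx,0)$ to $(f(\bx),0)$. Its Jacobian there is
block diagonal with blocks $\bJ(\bx)$ and $\lambda\bI$, where
\[
 \lambda=\frac\beta m\sum_jp_j(\bx)\,(1-\|\bw_j\|^2)\le\frac12 .
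\]
So all our fixed points persist, with the same distances and the same index, and they remain
$\frac12$-hyperbolic.
\end{proof}

\subsection{The upper bound for Gaussian patterns}

Assume \eqref{eq:model} with $b<1$, and let $\kappa:=1/b-1>0$. We pass to the standard Gaussian
vectors $\bg_j:=\sqrt d\,\bw_j$ and to the variable $\by:=b\sqrt d\,\bx$. Then $p_j$ is
proportional to $\exp(\bg_j^T\by)$, the matrix $\bJ$ is $b$ times the covariance of the $\bg_j$
under $\bp$, and the fixed point equation reads
\begin{equation}\label{eq:y}
 \by=b\sum_jp_j\bg_j .
\end{equation}
We write $\by=r\bu$ with $r=\|\by\|$, and we put $\bar\bg:=\frac1n\sum_j\bg_j$ and
$\bc_j:=\bg_j-\bar\bg$.

The patterns of very small weight act like a Gaussian continuum, which pulls $\by$ towards the
origin. At a fixed point away from the origin, a few patterns with unusually large overlap must
compensate for this pull. The next lemma quantifies the compensation.

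\begin{lemma}\label{lem:structure}
Fix $0<\delta<1$. With high probability, \eqref{eq:y} has at most one solution with $r\le1/d$.
Moreover, every other solution has $r\le2\sqrt d$ and admits integers $1\le k\le d^8$ and
$1\le m\le2\sqrt d$ such that
\begin{enumerate}
\item[(a)] $\bc_j^T\bu\ge r+m$ for at least $k$ indices $j$,
\item[(b)] $(4d)^2\,n\exp(-(r+m)^2/2)\le\exp(-(1-\delta)m^2/2)$,
\item[(c)] $\|\bp\|\ge(1-\delta)\,\kappa r/(m\sqrt k)$,
\item[(d)] $|\det(\bI-\bJ)|\le(4d)^{2k}$.
\end{enumerate}
\end{lemma}

\begin{proof}(Lemma~\ref{lem:structure})
By (A1) and (A2), with high probability all $\|\bg_j\|\le2\sqrt d$, $\|\bar\bg\|\le1$ and
$\|\frac1n\sum_j\bg_j\bg_j^T\|\le1+o(1)$. The first bound gives $r\le2\sqrt d$ for all solutions.
On the ball $r\le1/d$ we have $p_j=(1+o(1))/n$, and hence $\|\bJ\|\le b+o(1)<1$. So this ball
contains at most one solution.

\emph{Step 1: a uniform law of large numbers.} Consider the sets
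$A=\{\bg:\bg^T\bu\in I,\ (\bg^T\bv)^2\ge\sigma\}$, where $\bu,\bv$ are orthonormal, $I$ is an
interval and $\sigma\ge0$. They are obtained from four half-spaces by a fixed Boolean formula, so
they cut at most $(2n+1)^{4(d+1)}=e^{o(d^2)}$ subsets out of $2n$ points. Let $N(A)$ be the number
of $\bg_j$ in $A$, and let $\mu(A):=\E N(A)$. By (A3), with high probability
$|N(A)-\mu(A)|\le d\max\{N(A),\mu(A)\}^{1/2}$ for all these sets. By the inequality of arithmetic
and geometric means, this implies
\begin{equation}\label{eq:vc}
 |N(A)-\mu(A)|\le d^{-3}N(A)+d^5 .
\end{equation}
Write $\tau_j:=\bg_j^T\bu$, and let $\tau$ be a standard Gaussian variable. Let $\phi\ge0$ be a
bounded function on $\R$ whose superlevel sets are intervals. Integrating \eqref{eq:vc} over these
level sets gives
\begin{equation}\label{eq:lln}
 \Big|\sum_{j:\,(\bg_j^T\bv)^2\ge\sigma}\phi(\tau_j)-n\,\E\phi(\tau)\,\Pb(\tau^2\ge\sigma)\Big|
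 \le d^{-3}\sum_j\phi(\tau_j)+d^5\sup\phi .
\end{equation}
The rest of the proof is deterministic, and all error terms are uniform over the solutions.

\emph{Step 2: the light patterns.} Let $\by$ be a solution with $r>1/d$, and put
\[
 Z:=\sum_je^{r\tau_j},\qquad T:=\min\{2\sqrt d,\ r^{-1}\log(d^{-8}Z)\},\qquad
 S:=\{j:\tau_j>T\},\qquad k:=|S| .
\]
If $S\neq\emptyset$, then $e^{rT}=d^{-8}Z$. Hence $d^{-8}<p_j\le1$ for $j\in S$, which gives
\begin{equation}\label{eq:heavy}
 k\le d^8,\qquad\tau_j\le T+\frac{8\log d}r\quad(j\in S).
\end{equation}
By \eqref{eq:vc} we have $n\,\Pb(\tau>T)\le2d^8$, and so $T\ge\sqrt{\log n}$.

Let $\phi_0(t):=e^{rt}/Z$ for $t\le T$, and $\phi_0(t):=0$ otherwise. Then $\phi_0\le d^{-8}$, and
\eqref{eq:lln} with $\sigma=0$ gives
\begin{equation}\label{eq:mass}
 \frac nZ\,e^{r^2/2}\,\Pb(\tau\le T-r)=n\,\E\phi_0(\tau)\le1+2d^{-3}.
\end{equation}
Integrating \eqref{eq:lln} over $0\le\sigma\le4d$ and using \eqref{eq:mass}, we get
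\begin{equation}\label{eq:var}
 \sum_{j\notin S}p_j(\bg_j^T\bv)^2\le1+o(1)\qquad\text{for all unit vectors }\bv\perp\bu .
\end{equation}
The functions $(t-r)_+\phi_0(t)$ and $(r-t)_+\phi_0(t)$ are log-concave and bounded by
$(T+r+1/r)\,d^{-8}=O(d^{-7})$. So \eqref{eq:lln} applies to both. Since
$\E[(\tau-r)e^{r\tau};\,\tau\le T]=-(2\pi)^{-1/2}e^{rT-T^2/2}\le0$, we obtain
\begin{equation}\label{eq:drift}
 \sum_{j\notin S}p_j(\tau_j-r)\le O(d^{-2})=o(r).
\end{equation}

\emph{Step 3: the heavy patterns.} By \eqref{eq:y}, $\sum_jp_j(\tau_j-r)=\kappa r$. So
\eqref{eq:drift} shows that $S\ne\emptyset$. With $a:=\sum_{j\in S}p_j\le1$ and $\Delta:=T-r$, it
follows from \eqref{eq:heavy} that
\begin{equation}\label{eq:radial}
 (1-o(1))\,\kappa r\le a\Big(\Delta+\frac{8\log d}r\Big),\qquad\text{and hence}\qquad
 r\Delta\ge\frac{\kappa r^2}2-8\log d .
\end{equation}
If $\Delta<0$, this would give $T^2<r^2=O(\log d)$, contrary to $T\ge\sqrt{\log n}$. Thus
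$\Delta\ge0$, and \eqref{eq:mass} yields $ne^{r^2/2}\le3Z=3d^8e^{rT}$. We record this in two
equivalent forms:
\begin{equation}\label{eq:balance}
 r\Delta\ge\log n-\frac{r^2}2-\log(3d^8),\qquad ne^{-T^2/2}\le3d^8e^{-\Delta^2/2}.
\end{equation}
Adding $\kappa$ times the first form to the second inequality in \eqref{eq:radial} gives
$(1+\kappa)\,r\Delta\ge\kappa\log n-O(\log d)$. Hence $\log d=o(r\Delta)$, and \eqref{eq:radial}
improves to
\begin{equation}\label{eq:final}
 a\Delta\ge(1-o(1))\,\kappa r .
\end{equation}
In particular $T=r+\Delta=O(\Delta)$, and so $\log d=o(\Delta^2)$.

Put $m:=\lfloor\Delta\rfloor-1=(1+o(1))\Delta$, so that $T-2<r+m\le T-1$. Then (a) holds because
$\|\bar\bg\|\le1$. By \eqref{eq:balance}, the left-hand side of (b) is at most
$48d^{10}\exp(2T-\Delta^2/2)$, which proves (b). Assertion (c) follows from \eqref{eq:final} and
$\|\bp\|\ge a/\sqrt k$. Finally, by \eqref{eq:var}, $\bv^T\bJ\bv\le2$ for all unit vectors $\bv$
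orthogonal to $\bu$ and to the $\bg_j$ with $j\in S$. So at most $k+1\le2k$ eigenvalues of $\bJ$
exceed $2$. All eigenvalues lie in $[0,4d]$, and (d) follows.
\end{proof}

We conclude with a first moment computation of Kac--Rice type. As in \cite{mbb}, we condition on
the projections of the patterns onto the direction of the candidate point.

\begin{proof}(Theorem~\ref{thm:random})
\emph{Lower bound.} Fix $\theta_0>1$, with $\theta_0<(1-b)^{-2}$ if $b<1$. The integer
$k:=\lceil(\theta_0-1)d/(2\log n)\rceil$ satisfies $k\to\infty$ and $k\log d=o(d)$, and
$\theta\to\theta_0$. By Proposition~\ref{prop:lower}, with high probability there are at least
$\theta_0^{d/2}e^{-o(d)}$ unstable fixed points. Now let $\theta_0$ increase to $(1-b)^{-2}$ if
$b<1$, and to infinity otherwise.

\emph{Upper bound.} Let $b<1$. Let $N_{k,m}$ be the number of solutions of \eqref{eq:y} with
$1/d<r\le2\sqrt d$ that satisfy (a)--(d). The vector $\bar\bg$ is independent of $(\bc_j)$, and we
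denote its density, that of $\mathcal N(0,\bI/n)$, by $\varphi$. The quantities $\bp$ and $\bJ$,
and hence conditions (a)--(d), depend only on $\by$ and $(\bc_j)$. Equation \eqref{eq:y} is
equivalent to
\[
 H(\by):=\by/b-\sum_jp_j\bc_j=\bar\bg,
\]
and the Jacobian of $H$ is $(\bI-\bJ)/b$. We apply (A4) for fixed $(\bc_j)$ and use (d). This gives
\[
 \E N_{k,m}\le\frac{(4d)^{2k}}{b^d}\int
 \E\big[\varphi(H(\by));\ \text{(a) and (c) hold}\big]\,d\by,
\]
where the integral extends over those $\by$ with $1/d<r\le2\sqrt d$ that satisfy (b).

Fix $\by$ and condition on the numbers $\bc_j^T\bu$. They determine $\bp$ and conditions (a) and
(c), and they are independent of the components $\bg_j^\perp$ orthogonal to $\bu$. The factor of
$\varphi$ along $\bu$ is at most $\sqrt{n/(2\pi)}$. The conditional expectation of the remaining
factor is the density at zero of $\bar\bg^\perp+\sum_jp_j\bc_j^\perp=\sum_jp_j\bg_j^\perp$. This
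density equals $(2\pi\|\bp\|^2)^{-(d-1)/2}$, which we bound by (c).

A sum of $k$ of the variables $\bc_j^T\bu$ is a centered Gaussian variable of variance at most
$k$. So (a) has probability at most $n^k\exp(-k(r+m)^2/2)$. Let $\omega_d$ be the area of the unit
sphere in $\R^d$. Using (b) and polar coordinates, we obtain
\begin{align*}
 \E N_{k,m}&\le\frac{\sqrt n\,\omega_d}{b^d(2\pi)^{d/2}}\,e^{-(1-\delta)km^2/2}
 \int_0^{2\sqrt d}r^{d-1}\Big(\frac{m\sqrt k}{(1-\delta)\kappa r}\Big)^{d-1}dr\\
 &=\frac{2\sqrt{nd}}{b^d\kappa^{d-1}(1-\delta)^{3(d-1)/2}}\cdot
 \frac{\omega_d\,R^{d-1}e^{-R^2/2}}{(2\pi)^{d/2}},\qquad R:=m\sqrt{(1-\delta)k}.
\end{align*}
The last factor is the density at $R$ of the norm of a standard Gaussian vector. By Stirling's
formula it is bounded by an absolute constant. We have $b\kappa=1-b$ and $n=e^{o(d)}$, and there
are only polynomially many pairs $(k,m)$. Hence
\[
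 \E\sum_{k,m}N_{k,m}\le(1-b)^{-d}(1-\delta)^{-3d/2}e^{o(d)} .
\]
By Lemma~\ref{lem:structure}, $|\fix(f)|\le1+\sum_{k,m}N_{k,m}$ with high probability. Since
$\delta$ is arbitrary, Markov's inequality completes the proof.
\end{proof}

\section{Quantitative Considerations}\label{sec:quant}

The existence results in \cite{beise} require $\beta$ to be sufficiently large.
Theorem~\ref{thm:explicit} supplies a necessary condition. Fix $\gamma\le1/2$. A network with
unit-length patterns and $N$ fixed points that are $\gamma$-hyperbolic, or that form a
$\gamma$-separated set, must have
\[
 \beta\ge(2-o(1))\,\frac{\log N}{\log\log N}\qquad(N\to\infty),
\]
and the constant $2$ cannot be increased. In particular, no arrangement of $n$ patterns has
$2^n-1$ such fixed points unless $\beta$ is at least of order $n/\log n$. Ti\v{n}o's threshold
$\beta>n$ is within a logarithmic factor of this.

For patterns of length at most $R$, the upper bounds hold with $\beta R^2$ in place of $\beta$ in
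$B(\beta,\gamma)$. The scaling of \cite{vaswani} combines the factor $1/\sqrt d$ with vectors of
length about $\sqrt d$. With this factor and patterns of length at most $\sqrt d$, the number of
$\gamma$-hyperbolic fixed points is at most $\exp((\frac14+o(1))\sqrt d\log d)$ for fixed $\gamma$,
whatever the number of patterns.

The proofs of the upper bounds in Theorem~\ref{thm:explicit} also allow positive weights $\pi_j$
in front of the exponentials in \eqref{eq:f}. One only replaces the two averages in the proof of
Lemma~\ref{lem:mono} by weighted averages. Consequently, a finite mixture of Gaussian densities
with covariance $\sigma^2\bI$ and means in a ball of radius $R\ge\sigma$ has at most
$B(R^2/\sigma^2,\gamma)$ critical points at mutual distance at least $\gamma\sigma$. This holds in
every dimension and for any number of components.

\section{Conclusion}

For unit-length patterns, the scaling factor alone limits the number of uniformly hyperbolic or
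separated fixed points, and the maximum is $\beta^{(1/2+o(1))\beta}$. This is far more than the
number of patterns that can be retrieved. Indeed $p_j\le e^{2\beta}/n$ on the unit ball, so no
fixed point gives half of its attention to one pattern unless $n\le2e^{2\beta}$. For Gaussian
patterns under \eqref{eq:model}, the total number of fixed points has the exponential rate
$-\log(1-\beta/d)$ for $\beta<d$, and it is superexponential from $\beta=d$ on.

Several questions remain. The bounds in Theorem~\ref{thm:explicit} differ by a factor
$(\log\beta)^{O(\beta)}$, and we have not determined the best dependence on $\gamma$ in part (2).
The extremal fixed points have large index, and we do not know whether the number of
$\gamma$-hyperbolic attractors is at most $e^{O(\beta)}$ for fixed $\gamma$. Finally,
Theorem~\ref{thm:random} covers neither patterns drawn from the sphere nor the loads $n=O(d)$ and
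$n=e^{\alpha d}$ with fixed $\alpha>0$.

\begin{thebibliography}{99}\small
\bibitem{afwz} E.~Abbe, J.~Fan, K.~Wang, Y.~Zhong. Entrywise eigenvector analysis of random
matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem{aeh} C.~Am\'endola, A.~Engstr\"om, C.~Haase. Maximum number of modes of Gaussian
mixtures. \emph{Inf. Inference} 9, 2020. arXiv:1702.05066.
\bibitem{abc} A.~Auffinger, G.~Ben Arous, J.~\v{C}ern\'y. Random matrices and complexity of spin
glasses. \emph{Comm. Pure Appl. Math.} 66, 2013.
\bibitem{beise} H.-P.~Beise. On unstable fixed points in modern continuous Hopfield networks.
arXiv:2603.27804, 2026.
\bibitem{bbl} S.~Boucheron, O.~Bousquet, G.~Lugosi. Theory of classification: a survey of some
recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{dytso} A.~Dytso, S.~Yagli, H.~V.~Poor, S.~Shamai. The capacity achieving distribution for
the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points.
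\emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{efr} H.~Edelsbrunner, B.~T.~Fasy, G.~Rote. Add isotropic Gaussian kernels at own risk:
more and more resilient modes in higher dimensions. \emph{Discrete Comput. Geom.} 49, 2013.
\bibitem{eg} L.~C.~Evans, R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}.
CRC Press, 1992.
\bibitem{grs} B.~Geshkovski, P.~Rigollet, Y.~Sun. On the number of modes of Gaussian kernel density
estimators. arXiv:2412.09080, 2024.
\bibitem{hadwiger} H.~Hadwiger. Das Wills'sche Funktional. \emph{Monatsh. Math.} 79, 1975.
\bibitem{hopfield} J.~J.~Hopfield. Neural networks and physical systems with emergent collective
computational abilities. \emph{Proc. Natl. Acad. Sci. USA} 79, 1982.
\bibitem{kk} N.~Kashyap, M.~Krishnapur. How many modes can a mixture of Gaussians with uniformly
bounded means have? arXiv:2005.01580, 2020.
\bibitem{lm} C.~Lucibello, M.~M\'ezard. Exponential capacity of dense associative memories.
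\emph{Phys. Rev. Lett.} 132, 2024. arXiv:2304.14964.
\bibitem{mbb} A.~Maillard, G.~Ben Arous, G.~Biroli. Landscape complexity for the empirical risk of
generalized linear models. \emph{Mathematical and Scientific Machine Learning}, 2020.
\bibitem{minty} G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}
29, 1962.
\bibitem{mourtada} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity.
\emph{J. Eur. Math. Soc.}, 2025.
\bibitem{nguyen} H.~D.~Nguyen. Bounds on the number of modes of a Gaussian mixture density.
arXiv:2605.15531, 2026.
\bibitem{okuno} A.~Okuno. Unconditional finiteness of the number of critical points of Gaussian
mixture densities. arXiv:2608.30334, 2026.
\bibitem{ramsauer} H.~Ramsauer et al. Hopfield networks is all you need. \emph{International
Conference on Learning Representations}, 2021.
\bibitem{sc} V.~M.~Schimmenti, M.~Ciarchi. A bifurcation theory for the equilibria of modern
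Hopfield networks. arXiv:2609.07757, 2026.
\bibitem{tino} P.~Ti\v{n}o. Bifurcation structure of equilibria of iterated softmax. \emph{Chaos
Solitons Fractals} 41, 2009.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. \emph{Advances in Neural Information
Processing Systems} 30, 2017.
\bibitem{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{wills} J.~M.~Wills. Zur Gitterpunktanzahl konvexer Mengen. \emph{Elem. Math.} 28, 1973.
\end{thebibliography}

\appendix
\section{Standard Results Used in the Proofs}\label{sec:app}

\begin{enumerate}
\item[(A1)] \emph{Gaussian norms} \cite[Proposition 5.34]{vershynin}. If $\bg$ is a standard
Gaussian vector in $\R^d$ and $t\ge0$, then $\Pb(\|\bg\|>\sqrt d+t)\le e^{-t^2/2}$. Under
\eqref{eq:model} it follows that $\max_j\|\bw_j\|\le1+2\sqrt{(\log n)/d}$ with probability at least
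$1-1/n$.

\item[(A2)] \emph{Singular values} \cite[Corollary 5.35]{vershynin}. Let $M\ge k$ and $t\ge0$. With
probability at least $1-2e^{-t^2/2}$, all singular values of an $M\times k$ matrix with independent
standard Gaussian entries lie within $\sqrt k+t$ of $\sqrt M$.

\item[(A3)] \emph{Relative deviations} (Vapnik and Chervonenkis; see \cite[Theorem 5.1]{bbl}). Let
$\mathcal A$ be a class of sets that cuts at most $\Pi$ subsets out of any $2n$ points, and that
satisfies the usual measurability conditions, as the class used above does. For $n$ independent,
identically distributed points, let $N(A)$ be the number of points in $A$, and let
$\mu(A):=\E N(A)$. Then for $t>0$, with probability at least $1-8\Pi e^{-t^2/4}$,
\[
 \mu(A)-N(A)\le t\sqrt{\mu(A)}\quad\text{and}\quad N(A)-\mu(A)\le t\sqrt{N(A)}
 \qquad\text{for all }A\in\mathcal A .
\]

\item[(A4)] \emph{Area formula} \cite[Section 3.3]{eg}. Let $H:\R^d\to\R^d$ be Lipschitz, and let
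$A\subset\R^d$ and $\varphi:\R^d\to[0,\infty)$ be Borel measurable. Then
\[
 \int_{\R^d}\big|A\cap H^{-1}(\bz)\big|\,\varphi(\bz)\,d\bz
 =\int_A|\det DH(\by)|\,\varphi(H(\by))\,d\by .
\]
\end{enumerate}

\end{document}
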